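\documentclass[journal,10pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Limits of Greedy Scheduling in Wireless Line Networks: Near Capacity, GMS Can Have Linear Delay and Memoryless Backoff Needs Linear Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Greedy maximal scheduling (GMS) is the usual benchmark for low delay in wireless networks, and distributed
approximations of it are used to reduce the delay of CSMA algorithms. We show that both GMS and these
approximations scale poorly on a line of $n$ links with 1-hop interference and independent Bernoulli arrivals,
a network in which GMS is throughput-optimal. First, we give a spatially periodic rate vector of load
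$1-\epsilon$ under which GMS, with fixed or uniformly random tie-breaking, has mean delay
$\Theta(n/\epsilon)$, whereas maximum weight scheduling has mean delay $\Theta(1/\epsilon)$. The estimates
hold uniformly in $n$ for all $\epsilon$ below a small absolute constant, so the delay of GMS is unbounded at
a fixed load below capacity. Second, we consider all rules in which a link draws one backoff time in each
slot, from a distribution determined by its own current queue length. Even if the distributions are
link-specific and tuned to the traffic, such rules can achieve the capacity region of the line if and only if
they have more than $n/2$ control mini-slots. Q-CSMA, which remembers the previous schedule, needs two. When
empty links stay silent, both lower bounds carry over to every network whose conflict graph contains an
induced path on $n$ links.
\end{abstract}

\section{Introduction}\label{sec:intro}

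A wireless scheduling algorithm must choose, in every time slot, a set of links that can transmit without
interfering. It is judged by the arrival rates it can support, by the delay that packets experience, and by the
control overhead needed to find the schedule. In a large network we would like the last two quantities to stay
bounded as links are added.

\emph{Maximum Weight Scheduling} (MWS) is throughput-optimal \cite{taseph92}, but it solves a global
optimization problem in each slot. \emph{Greedy Maximal Scheduling} (GMS) replaces this optimization by a
single pass through the links in order of decreasing queue length. In \cite{dimwal06} it was shown that GMS is
throughput-optimal under the \emph{local-pooling} condition, which holds when the conflict graph is a tree.
The scope of this condition, and the throughput of GMS when it fails, were studied in
\cite{biretal12,joolinshr08,lecnisri09,zusbrzmod08}.

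Much less is known about the delay of GMS. It is usually excellent in simulations. It is also known that any
maximal scheduler has a mean delay independent of the network size when the total arrival rate of each link
and its conflicting links is bounded away from one \cite{nee09}. On a line this covers all loads below one
half. To our knowledge, it has not been determined whether GMS keeps this property up to capacity in networks
where it is throughput-optimal. The hardness result in \cite{shatsetsi11} concerns general conflict graphs,
and the delay lower bounds in \cite{bouborlee14} concern CSMA.

The question matters for algorithm design. Ni, Tan and Srikant \cite{nitansri09} proposed Q-CSMA, a
discrete-time counterpart of the algorithm in \cite{jiawal10}. With suitable activation probabilities, it
supports every rate vector in the capacity region using two control mini-slots. Because its simulated delay
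was much larger than that of GMS, they combined it with D-GMS, an approximation of GMS in which longer queues
draw shorter backoff times. Other ways to reduce the delay of CSMA were proposed for geometric networks in
\cite{lotmar11,shashi10}. The hybrid design of \cite{nitansri09} raises two questions. Does GMS remain a
low-delay algorithm when the network is large? And could a better map from queue lengths to backoff times make
D-GMS throughput-optimal by itself, so that no memory of past schedules is needed?

In this paper we answer both questions in the negative, on a line network with independent Bernoulli arrivals.

\begin{itemize}
\item For a particular rate vector of load $1-\epsilon$, the mean queue length under GMS grows linearly with
the distance from the ends of the line. The mean delay exceeds that of MWS by a factor $\Theta(n)$
(Theorem~\ref{thm:delay}). This holds for all $\epsilon\le\epsilon_0$, where $\epsilon_0$ is small but does
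not depend on $n$. Thus local pooling guarantees stability, but not a delay that is independent of the network
size.

\item No map from a link's own queue length to a random backoff time in $W$ mini-slots achieves the capacity
region of a line of $2W$ links (Theorem~\ref{thm:overhead}). The map may be non-monotone, may differ from link
to link, and may depend on the arrival rates. On a line of $2W-1$ links, $W$ mini-slots suffice.
\end{itemize}

The first result comes from a ratchet effect. Under GMS, a heavily loaded pair of links wastes slots whenever
its backlog lies below the backlogs of both neighboring pairs, so valleys in the backlog profile are filled.
Meanwhile the randomness of the arrivals keeps neighboring backlogs about $1/\epsilon$ apart. A profile with
few valleys and steps of this size must rise from the ends toward the middle. The observation that arrival
noise separates queues under GMS is due to \cite{dimwal06}, where it is used to prove stability. The linear
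growth resembles that of many queues in series \cite{glywhi91}, although our traffic is single-hop.

Earlier analyses of backoff rules without memory, such as \cite{linras09,shnsto17}, treat particular
algorithms, and the growth of the overhead of exact GMS is discussed in \cite{lecnisri09}. A lower bound for
all rules needs more than the usual locality argument, because the queue lengths depend on the whole history
and could themselves serve as memory. We exclude this by a coupling and the classical level-crossing identity.
The matching upper bound uses static priorities, in the spirit of \cite{lineg09}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:delay} determines the delay of GMS, and
Section~\ref{sec:overhead} treats memoryless backoff. Section~\ref{sec:conclusion} concludes. One technical
estimate is proved in the Appendix.

\section{Network Model}\label{sec:model}

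A network is described by its \emph{conflict graph}. The vertices are the links, and two links are
\emph{neighbors} if they cannot transmit in the same slot. In the \emph{line} of $n$ links, link $i$ conflicts
with links $i-1$ and $i+1$. This is a path of nodes under 1-hop interference. The \emph{ring} is defined in
the same way, with indices modulo $n$.

Time is slotted and traffic is single-hop. Let $q_i(t)$ be the queue length of link $i$ at the start of slot
$t$. We set $x_i(t)=1$ if link $i$ is \emph{served}, i.e., transmits a packet, in slot $t$, and $x_i(t)=0$
otherwise. Then
\[
q_i(t+1)=q_i(t)-x_i(t)+a_i(t),
\]
where the arrivals $a_i(t)$ are Bernoulli with mean $\lambda_i$ and are independent across links and slots.

Let $\mathcal M$ be the set of indicator vectors of conflict-free sets of links. The \emph{load} of
$\boldsymbol\lambda$ is the least $\rho$ such that $\boldsymbol\lambda\in\rho\,Co(\mathcal M)$, where $Co$
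denotes the convex hull. On a line or an even ring, the load is the maximum of $\lambda_i+\lambda_j$ over
neighbors $i,j$. The \emph{capacity region} consists of the rate vectors with load less than one. We call the
network \emph{stable} if the queue length chain has a stationary distribution on the states reachable from the
empty state. An algorithm is \emph{throughput-optimal} if it is stable throughout the capacity region.

\vspace{0.1in}\noindent\hrulefill\\
\textbf{GMS (in Time Slot $t$)}

\noindent\hrulefill
\begin{itemize}
\item[1.] Order all links by decreasing $q_i(t)$. Ties are broken either by one fixed order of the links, or
by a uniformly random order drawn afresh in each slot.
\item[2.] Go through the links in this order. Serve a link if its queue is nonempty and none of its neighbors
has been served.
\end{itemize}
\noindent\hrulefill\vspace{0.1in}

If a nonempty link $i$ is not served by GMS, then some neighbor $j$ precedes $i$ and is served. We say that
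$j$ \emph{blocks} $i$. In this case $q_j(t)\ge q_i(t)$.

GMS is throughput-optimal on the line \cite{dimwal06}. Since the empty state can be reached from every state,
the stationary distribution is unique and the empty state is positive recurrent. By Little's law, the mean
delay is $\sum_i\E q_i/\sum_i\lambda_i$.

\section{The Delay of GMS on a Line}\label{sec:delay}

Let $n=5r-1$. From left to right, we give the links the types
\[
\text{heavy, light, light, heavy, bridge}
\]
periodically, so that both end links are heavy. The arrival rates of the three types are
\begin{equation}\label{eq:rates}
\lambda_{\rm heavy}=1-p-\epsilon,\quad \lambda_{\rm light}=p,\quad \lambda_{\rm bridge}=p/8.
\end{equation}
Here $p$ is a small absolute constant chosen in the Appendix, and $0<\epsilon\le p^2$. The load is
$1-\epsilon$.

Each heavy link has exactly one light neighbor. We call the two links \emph{partners} and the pair a
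\emph{block}. The blocks are numbered $1,\dots,m$ from left to right, where $m=2r$. Let $H_k$ be the total
queue length of block $k$, and let $D_k=\min(k,m+1-k)$.

\begin{theorem}\label{thm:delay}
\emph{There are absolute constants $p,\epsilon_0,c_1,c_2>0$ such that, for all $r\ge1$ and
$0<\epsilon\le\epsilon_0$, the stationary distribution of GMS under the rates (\ref{eq:rates}) satisfies}
\[
\frac{c_1D_k}{\epsilon}\le \E H_k\le\frac{c_2D_k}{\epsilon},\qquad 1\le k\le m.
\]
\emph{The mean delay is $\Theta(n/\epsilon)$ under GMS and $\Theta(1/\epsilon)$ under MWS.}
\end{theorem}

In this section the chain is stationary and runs over all integer times. A variable without a time argument
refers to slot $0$. The letters $c,C$ denote positive constants that may depend on $p$, but not on $n$,
$\epsilon$ or the block. For block $k$, with heavy link $h$ and light link $\ell$, define
\[
d_k=1-x_h-x_\ell,\qquad \xi_k=a_h+a_\ell-1.
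\]
Thus $d_k\in\{0,1\}$ indicates that the block is idle, $|\xi_k|\le1$, $\E\xi_k=-\epsilon$, and
\begin{equation}\label{eq:block}
H_k(t+1)=H_k(t)+d_k(t)+\xi_k(t).
\end{equation}

\subsection{Local Behavior of the Queues}

Partners tend to have nearly equal queues, and a bridge tends to follow the shorter of its two neighboring
queues. To make this precise, define the \emph{discrepancy} of a block $\{h,\ell\}$ as $|q_h-q_\ell|$, and
that of a bridge $b$ with neighbors $h,h'$ as $|q_b-\min(q_h,q_{h'})|$. Let $Y_k$ be the largest discrepancy
among the blocks and bridges within distance $6$ of block $k$.

\begin{lemma}\label{lem:balance}
\emph{For a sufficiently small absolute constant $p$ there is $\beta_0>0$ such that, for all
$\epsilon\le p^2$, $|\beta|\le\beta_0$, $z\ge0$ and all blocks $j,k$,}
\[
\E\big[e^{\beta H_j}\ind\{Y_k>z\}\big]\le Ce^{-cz}\,\E e^{\beta H_j}.
\]
\end{lemma}

The proof is given in the Appendix. The exponential weight is needed because in a long line we must control
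the lowest blocks, which may be rare. For the lower bound we use the weights
\[
w_k=e^{-\epsilon H_k}.
\]

\begin{lemma}\label{lem:idle}
$\E[w_kd_k]\le4\epsilon\,\E w_k$.
\end{lemma}

\begin{IEEEproof}
Let $\phi=\E e^{-\epsilon\xi_k}$, so that $1\le\phi\le1+2\epsilon^2$. By (\ref{eq:block}) and stationarity,
$\E w_k=\phi\,\E[w_ke^{-\epsilon d_k}]$. Hence
\[
(1-e^{-\epsilon})\,\E[w_kd_k]=(1-1/\phi)\,\E w_k\le2\epsilon^2\,\E w_k,
\]
and $1-e^{-\epsilon}\ge\epsilon/2$.
\end{IEEEproof}

A block $k$ with $1<k<m$ is called a \emph{valley} if $H_k\le\min(H_{k-1},H_{k+1})$. We next show that
valleys are rare.

\begin{lemma}\label{lem:valley}
\emph{For every $\gamma>0$ there is $\epsilon(\gamma)>0$, independent of $n$, such that for
$\epsilon\le\epsilon(\gamma)$ and $1<k<m$,}
\[
\E\big[w_k\ind\{k\text{ is a valley}\}\big]\le\gamma\,\E w_k.
\]
\end{lemma}

\begin{IEEEproof}
Up to reflection, the links around block $k=\{h_0,\ell_0\}$ appear in the order
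\[
b',\ h_3,\ \ell_3,\ \ell_2,\ h_2,\ b,\ h_0,\ \ell_0,\ \ell_1,\ h_1,
\]
where $b$ and $b'$ are bridges, and $b'$ may be absent. Fix an integer $z\ge1$. Let $G$ be the event that $k$
is a valley and $Y_k\le z$. On $G$, each of the differences
\begin{equation}\label{eq:six}
\begin{aligned}
&q_{b'}-q_{h_3},\quad q_{\ell_3}-q_{h_3},\quad q_{h_2}-q_{\ell_2},\\
&q_{h_0}-q_b,\quad q_{\ell_0}-q_{\ell_1},\quad q_{h_1}-q_{\ell_1}
\end{aligned}
\end{equation}
is at most $2z$. For the fourth and fifth we use the valley condition, which gives $q_{h_2}\ge q_{h_0}-z$ and
$q_{\ell_1}\ge q_{\ell_0}-z$.

Let $T=6z+8$. Suppose that in each of the slots $0,\dots,T-1$ a packet arrives at each of
$h_3,\ell_2,b,\ell_1$, and none arrives at the other listed links. Given the state at time $0$, this has
probability at least $(p/8)^{10T}$. Then the four links are nonempty from slot $1$ on, and no difference in
(\ref{eq:six}) increases. The first link of a difference can block the second only while the difference is
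nonnegative, and doing so lowers it by $2$. There are therefore at most $6(z+1)$ such blockings.

Now consider a slot among $1,\dots,T-1$ with no such blocking. Links $h_3$ and $\ell_1$ are served. Hence
$\ell_3$ is not served, so $\ell_2$ is served. Hence $h_2$ is not served, so $b$ is served. Since both $b$
and $\ell_1$ are served, block $k$ is idle.

Because $H_k$ changes by at most $2$ in a slot, Lemma~\ref{lem:idle} gives
\begin{align*}
(p/8)^{10T}e^{-2\epsilon T}\,\E[w_k\ind_G]&\le\sum_{t=0}^{T-1}\E[w_k(t)d_k(t)]\\
&\le4\epsilon T\,\E w_k.
\end{align*}
By Lemma~\ref{lem:balance}, $\E[w_k\ind\{Y_k>z\}]\le Ce^{-cz}\E w_k$. It remains to choose $z$ large and then
$\epsilon$ small.
\end{IEEEproof}

The next lemma says that consecutive blocks rarely have similar backlogs. Its proof is a discrete form of the
Tanaka argument for bounding local time.

\begin{lemma}\label{lem:gap}
\emph{For $\epsilon\le\delta\le1$ and $1\le k<m$, let $A$ be the event $|H_k-H_{k+1}|\le\delta/\epsilon$.
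Then}
\[
\E[(w_k+w_{k+1})\ind_A]\le C\delta\,\E[w_k+w_{k+1}].
\]
\end{lemma}

\begin{IEEEproof}
Let $\zeta_k=e^{-\epsilon\xi_k}/\phi-1$, with $\phi$ as in the proof of Lemma~\ref{lem:idle}. These variables
are independent of each other, and of the state and the schedule. They have mean zero, absolute value at most
$2\epsilon$, and variance at least $c\epsilon^2$. Put $\tilde w_k=w_k(1+\zeta_k)$. Then
$w_k(1)=\tilde w_k\phi e^{-\epsilon d_k}$, so by Lemma~\ref{lem:idle},
\[
\E|w_k(1)-\tilde w_k|\le\E[w_k(2\epsilon^2+\epsilon d_k)]\le6\epsilon^2\,\E w_k.
\]
Consider the convex function
\[
F(u,v)=\sqrt{(u-v)^2+\delta^2(u+v)^2},
\]
which is $2$-Lipschitz in each argument. By stationarity,
\begin{multline}\label{eq:tanaka}
\E F(\tilde w_k,\tilde w_{k+1})-\E F(w_k,w_{k+1})\\
\le12\epsilon^2\,\E[w_k+w_{k+1}].
\end{multline}
Given the state, Jensen's inequality shows that the mean of $F(\tilde w_k,\tilde w_{k+1})$ is at least the
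mean of $F(\tilde w_k,w_{k+1})$, which is at least $F(w_k,w_{k+1})$. On $A$ the second inequality can be
improved. For $v=w_{k+1}$ and $|u-w_k|\le2\epsilon w_k$ we have $F(u,v)\le C\delta v$, and so
\[
\frac{\partial^2F}{\partial u^2}=\frac{4\delta^2v^2}{F^3}\ge\frac{c}{\delta v}.
\]
By Taylor's theorem, the conditional gain on $A$ is at least $c\epsilon^2(w_k+w_{k+1})/\delta$. Comparing this
with (\ref{eq:tanaka}) proves the lemma.
\end{IEEEproof}

\subsection{Proof of the Lower Bound}

Let $\epsilon\le\mu\le\delta/2\le1/2$, where the constants $\delta$ and $\mu$ will be chosen below. Define
\[
v_k=e^{\mu D_k}w_k,\qquad V=\sum_{k=1}^m\E v_k.
\]
Call block $k$ \emph{$\delta$-flat} if $|H_k-H_j|\le\delta/\epsilon$ for some block $j=k\pm1$. Call it a
\emph{peak} if $v_k\ge v_j$ for every block $j=k\pm1$.

From any block, move repeatedly to an adjacent block with a strictly larger value of $v$, preferring the left
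one, until a peak is reached. A step that leaves a block which is not $\delta$-flat multiplies $v$ by at least
$e^{\delta-\mu}\ge e^{\delta/2}$. The blocks that reach a given peak $k$ from one side form an interval, along
which $v$ increases toward $k$. Those that are not $\delta$-flat therefore have total value at most
$v_k\sum_{j\ge1}e^{-j\delta/2}\le2v_k/\delta$. It follows that
\begin{equation}\label{eq:peaks}
\sum_kv_k\le\sum_{k\ \delta\text{-flat}}v_k+\frac5\delta\sum_{k\ \text{peak}}v_k.
\end{equation}

A peak $k$ with $1<k<m$ satisfies $H_k\le H_{k\pm1}+\mu/\epsilon$, so it is a valley or it is $\mu$-flat. The
two end blocks have $v_k\le e^\mu\le3$. Taking expectations in (\ref{eq:peaks}) and applying
Lemmas~\ref{lem:valley} and~\ref{lem:gap}, we obtain for $\epsilon\le\epsilon(\gamma)$
\begin{equation}\label{eq:V}
V\le C\delta V+\frac5\delta\big(C\mu V+\gamma V+6\big).
\end{equation}
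Choose $\delta$ so that $C\delta\le1/4$. Then choose $\mu$ and $\gamma$ so that
$5(C\mu+\gamma)/\delta\le1/4$. For all $\epsilon$ below an absolute constant we get $V\le60/\delta$. In
particular $\E v_k\le60/\delta$, and Jensen's inequality yields
\begin{equation}\label{eq:lower}
\epsilon\,\E H_k\ge\mu D_k-\log(60/\delta).
\end{equation}

Under any scheduler, $H_k$ dominates a single-server queue with the same arrivals. The second-moment identity
for that queue gives
\begin{equation}\label{eq:single}
\E H_k\ge\frac{\mathrm{Var}(\xi_k)}{2\epsilon}\ge\frac{p}{4\epsilon}.
\end{equation}
Using (\ref{eq:lower}) for large $D_k$ and (\ref{eq:single}) for small $D_k$, we conclude that
$\E H_k\ge c_1D_k/\epsilon$.

\subsection{Proof of the Upper Bound}

Set $H_0=d_0=\xi_0=0$. If block $k$ is idle, then its left link is empty or is blocked from the left. By the
definition of $Y_k$,
\begin{equation}\label{eq:push}
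d_k=1\quad\Longrightarrow\quad H_k\le H_{k-1}+4Y_k.
\end{equation}
Let $\beta=\theta\epsilon$, where $\theta\le1/4$ is a small constant. Then $\E e^{2\beta\xi_k}<1$. Summing
over the possible values of the last slot before time $0$ in which block $k$ was idle, we get from
(\ref{eq:block}) and (\ref{eq:push})
\[
\E e^{2\beta H_k}\le\E e^{2\beta(H_{k-1}+4Y_k+1)}\sum_{s\ge1}\big(\E e^{2\beta\xi_k}\big)^s.
\]
By Lemma~\ref{lem:balance} and induction on $k$, all these moments are finite.

Put $u_k=e^{\beta H_k-2k}$ and
\[
U=\sum_{k=0}^mu_k^2,\qquad \Phi=\sum_{k=1}^m\big((u_k-u_{k-1}/2)^+\big)^2.
\]
Since $u_0=1$, the triangle inequality gives $\sqrt U\le\sqrt{1+\Phi}+\sqrt U/2$. Hence $U\le4(1+\Phi)$. We
split one slot into two steps.

First, $u_k$ is multiplied by $e^{\beta d_k}$. If $d_k=0$, the $k$th term of $\Phi$ does not increase. If
$d_k=1$ and $\beta(4Y_k+1)\le1$, then by (\ref{eq:push}) the new value of $u_k$ is at most $u_{k-1}/e$, and the
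term vanishes. By Lemma~\ref{lem:balance}, the remaining case adds at most $Ce^{-c/\beta}\E U$ to $\E\Phi$.

Second, $u_k$ is multiplied by $e^{\beta\xi_k}$, whose mean is $1-\kappa$ for $k\ge1$, with
$\kappa\ge\beta\epsilon/2$. Let $g$ be the value of $u_k-u_{k-1}/2$ before this step, and let $y$ be its
increment. The conditional mean of $y$ is at most $-\kappa g$, and that of $y^2$ is at most
$C\beta^2(u_k^2+u_{k-1}^2)$. Also,
\[
((g+y)^+)^2\le(g^+)^2+2g^+y+y^2.
\]
Combining the two steps and using stationarity, we obtain
\[
\beta\epsilon\,\E\Phi\le C\big(\beta^2+e^{-c/\beta}\big)\E U\le C'\beta^2(1+\E\Phi).
\]
If $C'\theta\le1/2$, then $\E\Phi\le1$ and $\E u_k^2\le8$. By Jensen's inequality,
$\E H_k\le(2k+2)/(\theta\epsilon)$. The same argument from the right end gives $\E H_k\le c_2D_k/\epsilon$.

A bridge next to block $k$ has queue length at most $H_k+Y_k$, and $\E Y_k\le C$. Hence the total mean queue
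length is $\Theta(n^2/\epsilon)$. The total arrival rate is $\Theta(n)$, so the mean delay of GMS is
$\Theta(n/\epsilon)$.

Finally, the vector with entries $\lambda_i+\epsilon/2$ lies in $Co(\mathcal M)$. Under MWS, the drift of
$\sum_iq_i^2$ is therefore at most $n-\epsilon\sum_iq_i$, which gives $\sum_i\E q_i\le n/\epsilon$. Together
with (\ref{eq:single}), this shows that MWS has mean delay $\Theta(1/\epsilon)$ and completes the proof of
Theorem~\ref{thm:delay}.

\subsection{Other Topologies}

\begin{corollary}\label{cor:other}
\emph{Let $0<\epsilon\le\epsilon_0$.}
\begin{itemize}
\item[(a)] \emph{If a conflict graph has an induced path on $n\ge4$ links, then there is a rate vector of load
$1-\epsilon$ for which GMS has mean delay $\Theta(n/\epsilon)$ and MWS has mean delay $\Theta(1/\epsilon)$.}
\item[(b)] \emph{On a ring whose length is a multiple of $10$, GMS is unstable under the periodic rates
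(\ref{eq:rates}).}
\end{itemize}
\end{corollary}

\begin{IEEEproof}
For (a), use the rates (\ref{eq:rates}) on the first $5\lfloor(n+1)/5\rfloor-1$ links of the path, and rate
zero elsewhere.

For (b), suppose that a stationary distribution exists. The proofs of Lemmas~\ref{lem:balance}--\ref{lem:gap}
apply to all blocks of the ring, with cyclic indices. Take $v_k=w_k$. There are no end blocks, so (\ref{eq:V})
holds without the constant term. This gives $V\le V/2$, although $V>0$.
\end{IEEEproof}

\begin{remark}
Under 1-hop interference, every simple path of nodes gives an induced path in the conflict graph. On an
$L\times L$ grid, part (a) therefore gives rates for which GMS has mean delay $\Theta(L^2/\epsilon)$. The
simulations in \cite{nitansri09} use $L=4$.
\end{remark}

\section{The Control Overhead of Memoryless Backoff}\label{sec:overhead}

We now turn to distributed approximations of GMS. A \emph{memoryless backoff rule} with $W$ mini-slots
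specifies, for each link $i$ and each queue length $k$, a probability distribution $\nu_{i,k}$ on
$\{1,\dots,W,\infty\}$. The value $\infty$ means that the link stays silent.

\vspace{0.1in}\noindent\hrulefill\\
\textbf{Memoryless Backoff (at Link $i$ in Time Slot $t$)}

\noindent\hrulefill
\begin{itemize}
\item[1.] Draw $T_i$ from $\nu_{i,q_i(t)}$, using fresh private randomness.
\item[2.] If $T_i\le W$ and no neighbor has sent a reservation in an earlier mini-slot, send a reservation in
mini-slot $T_i$.
\item[3.] If the reservation was sent, no neighbor sent one in the same mini-slot, and $q_i(t)>0$, transmit a
packet.
\end{itemize}
\noindent\hrulefill\vspace{0.1in}

The algorithms D-GMS and D-MS of \cite{nitansri09} are of this form, with $W$ counting all of their control
mini-slots. We place no restriction on the distributions $\nu_{i,k}$. In particular, they may be designed with
knowledge of the network and the arrival rates.

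\begin{theorem}\label{thm:overhead}
\emph{There is an absolute constant $c_3>0$ for which the following statements hold.}
\begin{itemize}
\item[(a)] \emph{Consider a line of $2W$ links, each with arrival rate $\lambda=(1-\epsilon)/2$, where
$0<\epsilon\le c_3/(W8^W)$. No memoryless backoff rule with $W$ mini-slots has a stationary distribution. The
same is true on every longer line with these rates.}
\item[(b)] \emph{Let the conflict graph be a tree of radius $R$. Among memoryless backoff rules in which empty
links stay silent, a throughput-optimal rule exists if and only if $W\ge R+1$.}
\end{itemize}
\end{theorem}

For part (a), it is convenient to treat all lengths $n\ge2W$ together. Fix a link $j$, and let $I_j$ be the
set of links within distance $W$ of $j$. At least one link is at distance exactly $W$. Call a slot
\emph{perfect at $j$} if exactly one link is served in each pair of neighbors in $I_j$. In such a slot, the
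served links in $I_j$ are precisely the odd ones or precisely the even ones.

\begin{lemma}\label{lem:local}
\emph{Suppose that two executions of a slot are both perfect at $j$, and that their backoff times agree on
$I_j\setminus\{j\}$. Then they serve the same links in $I_j$, provided that their backoff times also agree
outside $I_j$.}
\end{lemma}

\begin{IEEEproof}
A neighbor of a served link cannot have sent a reservation: an earlier one would have silenced the served
link, a simultaneous one would have collided with it, and a later one is not allowed. So in a slot that is
perfect at $j$, a link in $I_j$ sends a reservation if and only if it is served.

By induction on $w$, a link at distance at least $w$ from $j$ acts identically in the two executions during
the first $w$ mini-slots. A link at distance $W$ is thus served in both executions or in neither, and this
determines the served links in $I_j$.
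\end{IEEEproof}

In fact the two executions in Lemma~\ref{lem:local} serve the same links throughout the line, as long as the
queues outside $I_j$ agree. Indeed, a link outside $I_j$ and its neighbors are all at distance at least $W$
from $j$, so they send the same reservations in both executions.

The next lemma shows that an early backoff time is hardly more common when a link is served than when it is
not.

\begin{lemma}\label{lem:blind}
\emph{Consider a stationary memoryless backoff rule on a line of $n\ge2W$ links with common rate
$\lambda=(1-\epsilon)/2\ge1/3$. Let $\delta=2W\epsilon$. For every link $j$, every $w\le W$ and every integer
$M\ge1$,}
\begin{multline*}
\PP(T_j\le w,\ x_j=1)\le\PP(T_j\le w,\ x_j=0)\\
+(2M+6)\delta+C/\sqrt M,
\end{multline*}
\emph{where $C$ is an absolute constant. Moreover, $\PP(x_j=1)=\lambda$, and a slot is perfect at $j$ with
probability at least $1-\delta$.}
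\end{lemma}

\begin{IEEEproof}
In stationarity, $q_j$ moves from $k$ to $k+1$ as often as it moves from $k+1$ to $k$. Thus for all $k\ge0$,
\[
\lambda\,\PP(q_j=k,x_j=0)=(1-\lambda)\,\PP(q_j=k+1,x_j=1).
\]
It follows that $\PP(x_j=1)=\lambda$ and that $y_j=q_j-x_j$ is independent of $x_j$. Each pair of neighbors is
idle with probability $1-2\lambda=\epsilon$, and $I_j$ contains at most $2W$ such pairs. This proves the last
statement.

Next we show that $y_j$ and $y_j+1$ have nearly the same distribution. Run two copies of the network from the
same stationary state, with the same private random numbers and the same arrivals at all links other than $j$.
At link $j$, couple the two Bernoulli sequences in slots $0,\dots,M-1$, independently of everything else, so
that the second has exactly one more arrival with probability at least $1-C/\sqrt M$. This is possible because
the total variation distance between a binomial distribution and its unit shift equals its largest point
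probability.

Each copy is stationary. So with probability at least $1-2(M+1)\delta$, slots $0,\dots,M$ are perfect at $j$ in
both copies. In that case, Lemma~\ref{lem:local}, the observation after it, and induction on time show that
the copies serve the same links in all these slots. Hence the total variation distance between $y_j$ and
$y_j+1$ is at most
\[
\sigma=2(M+1)\delta+C/\sqrt M.
\]
Let $f(k)=\nu_{j,k}(\{1,\dots,w\})$. Since $\lambda\le1-\lambda$,
\begin{align}
\E[f(q_j)x_j]&=\lambda\,\E f(y_j+1)\nonumber\\
&\le(1-\lambda)\,\E f(y_j)+\sigma\nonumber\\
&=\E[f(q_j)(1-x_j)]+\sigma.\label{eq:shift}
\end{align}

Finally, replace $T_j$ by a fresh draw $T_j^*$ from $\nu_{j,q_j}$, and let $x_j^*$ be the resulting service
indicator. The modified slot has the same distribution as the original one, so $\PP(x_j^*\ne x_j)\le2\delta$
by Lemma~\ref{lem:local}. Given the queues, $T_j^*$ is independent of $x_j$. Therefore, for $s\in\{0,1\}$,
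\[
\big|\PP(T_j\le w,x_j=s)-\E[f(q_j)\ind\{x_j=s\}]\big|\le2\delta.
\]
Combining this with (\ref{eq:shift}) proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:overhead}]
(a) Take $c_3\le1$, so that $\lambda\ge1/3$. Suppose that a stationary distribution exists, and let
\[
\alpha_w=\max_j\PP(T_j\le w,\ x_j=1).
\]
Then $\alpha_0=0$ and $\alpha_W=\lambda$. If a slot is perfect at $j$, with $T_j\le w$ and $x_j=0$, then $j$
was silenced by a served neighbor whose backoff time is at most $w-1$. Thus
$\PP(T_j\le w,x_j=0)\le2\alpha_{w-1}+\delta$. By Lemma~\ref{lem:blind},
\[
\alpha_w\le2\alpha_{w-1}+(2M+7)\delta+C/\sqrt M,
\]
and consequently
\[
\lambda\le2^W\big((2M+7)\,2W\epsilon+C/\sqrt M\big).
\]
Choose $M=\lceil(12C2^W)^2\rceil$. If $c_3$ is small enough, the right side is at most $1/6$, a contradiction.

(b) If $W\le R$, the tree contains an induced path on $2W$ links. Use the rates in (a) on this path and rate
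zero elsewhere. The other links remain empty and silent, so the network is unstable.

If $W\ge R+1$, root the tree at a center. Let a nonempty link at depth $d$ use mini-slot $d+1$. There are no
collisions, and a nonempty link is served unless its parent is served. Starting from the empty state, the
queue at the root never exceeds one. For a link $i$ with parent $j$, considering the last time at which $i$
was empty gives
\[
q_i(t)\le\max_{0\le s\le t}\Big(q_j(s)+1+\sum_{u=s}^{t-1}\big(a_i(u)+a_j(u)-1\big)\Big).
\]
Inside the capacity region, $\lambda_i+\lambda_j<1$ for all such pairs. So there is $\beta>0$ with
$\E e^{\beta(a_i+a_j-1)}<1$ for all of them. Summing over $s$ and using induction on the depth, we obtain
$\sup_t\E e^{\beta q_i(t)}<\infty$ for every link. The distributions of the chain are therefore tight, and a
stationary distribution exists.
\end{IEEEproof}

\begin{remark}
A line of $n$ links has radius $\lfloor n/2\rfloor$. Its capacity region can thus be achieved by memoryless
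backoff exactly when $W>n/2$. If the data slot lasts $D$ mini-slots, such a rule spends a fraction less than
$D/(D+n/2)$ of the time on data. The corresponding fraction for Q-CSMA can be taken to be $D/(D+2)$
\cite{nitansri09}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that near capacity the mean delay of GMS can exceed that of MWS by a factor proportional to the
number of links, even on a line with independent Bernoulli arrivals. We have also found the exact number of
mini-slots that memoryless backoff needs for throughput-optimality on a line and, when empty links stay
silent, on any tree conflict graph. The first result shows that the low delay observed for GMS in small
networks need not persist in large ones. The second shows that no redesign of the backoff distributions in
D-GMS can replace the Q-CSMA part of the hybrid algorithm at constant overhead.

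The results have limitations. Theorem~\ref{thm:delay} uses the particular rates (\ref{eq:rates}), and the
constant $\epsilon_0$ given by our proof is very small. We have not treated equal arrival rates, or located
the load at which the delay of GMS starts to grow with $n$. In Theorem~\ref{thm:overhead}, the proved loss of
throughput is exponentially small in $W$, and protocols that exchange queue lengths or use a shared slot
counter are not covered.

\appendix[Proof of Lemma~\ref{lem:balance}]

We bound $Y_k$ by a multiple of a variable $\Xi$ that measures the random fluctuations in the recent past near
block $k$.

\subsection{The Fluctuation Variable}

For a light link $\ell$ with partner $h$, let $o_\ell(t)$ indicate that $\ell$ precedes $h$ in slot $t$. Put
$Z_\ell=q_\ell-q_h+1$ if the tie-breaking rule allows $\ell$ to win a tie against $h$, and $Z_\ell=q_\ell-q_h$
otherwise. Then $o_\ell=0$ when $Z_\ell\le0$, and $o_\ell$ has conditional mean at least $1/2$ when
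$Z_\ell\ge1$. Also put $e_\ell=a_\ell+1-a_h\in\{0,1,2\}$, which has mean at most $3p$. For a bridge $b$ whose
neighbors have partners $\ell,\ell'$, let
\[
f_b=e_\ell\ind\{Z_{\ell'}\ge1\}+e_{\ell'}\ind\{Z_\ell\ge1\}+e_\ell e_{\ell'}.
\]

We attach the sequences $a_i(t)$, $o_\ell(t)$ and $f_b(t)$ to the links $i$, $\ell$ and $b$, respectively. From
each term we subtract its conditional mean given the history before slot $t$. The results are martingale
differences bounded by $8$. Let ${\rm dist}(i)$ be the distance from link $i$ to block $k$. Let $\Xi\ge1$ be
the least number such that every centered sequence $\zeta$ attached to a link $i$ satisfies
\begin{equation}\label{eq:noise}
\Big|\sum_{u=s}^{t-1}\zeta(u)\Big|\le N_i(s):=\Xi+p^2\big(|s|+{\rm dist}(i)\big)
\end{equation}
for all $s<t\le0$.

Fix $z\ge1$ and write $y=z+p^2(|s|+{\rm dist}(i))$. By the Azuma--Hoeffding inequality, given the history
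before slot $s$, the left side of (\ref{eq:noise}) exceeds $y$ with probability at most
\[
2e^{-y^2/(128|s|)}\le2e^{-p^2y/128}.
\]
Moreover, $e^{\beta H_j(0)}\le e^{2|\beta||s|}e^{\beta H_j(s)}$, and $H_j(s)$ has the same distribution as
$H_j$. Take $\beta_0=p^4/512$. Summing over $s$, $t$ and the sequences, of which there are at most four at
each distance, we obtain
\[
\E\big[e^{\beta H_j}\ind\{\Xi>z\}\big]\le Ce^{-cz}\,\E e^{\beta H_j}.
\]
It therefore suffices to prove that $Y_k\le C\Xi$. Let $t_0\le0$ be the last time at which the whole network
was empty. All times below lie in $[t_0,0]$.

\subsection{No Queue Is Far Above All Its Neighbors}

Let $y_i=q_i-x_i$. We claim that $y_i\le\max_jy_j+1$ in every slot, where $j$ ranges over the neighbors of $i$.
This is clear if $i$ is empty. If $i$ is blocked by $j$, then $y_i=q_i\le q_j=y_j+1$. If $i$ is served, then
$y_i$ has not increased since the previous slot and no neighboring $y_j$ has decreased. The claim follows by
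induction from $t_0$. Adding the arrivals gives
\begin{equation}\label{eq:margin}
q_i(t)\le\max_jq_j(t)+2.
\end{equation}

\subsection{Blocks Are Balanced and Bridges Are Not Too Long}

For a link $i$ in a block, let $\bar q_i$ be the average of the two queues in that block, and let
$J_i=q_i-\bar q_i$. Partners have opposite values of $J$. For a heavy link $h$ next to a bridge $b$, let
$X_h=q_b-\bar q_h$. We show by induction on $t$ that
\begin{equation}\label{eq:induct}
J_i(t)\le KN_i(t),\qquad X_h(t)\le\tfrac74KN_h(t)
\end{equation}
for all such $i$ and $h$, where $K\ge1$ is an absolute constant and $p$ is small. This is true at time $t_0$.
Assume that it is true before time $t$, and that $Kp^2\le1$.

Fix the link $i$ whose bound is to be proved, and write $N=N_i(t)$. All links used below are within distance
$3$ of $i$. For a time $s=t-\tau\le t$, let $\Delta$ denote the change from time $s$ to time $t$. Let $S_j$ be
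the number of slots among $s,\dots,t-1$ in which link $j$ is served. We write $A\lesssim B$ if
\[
A\le B+C_0(N+Kp^2\tau),
\]
where $C_0\ge1$ is a numerical constant that depends on neither $K$ nor $p$.

By (\ref{eq:noise}), $|\Delta q_j-\lambda_j\tau+S_j|\lesssim0$. A block sends at most one packet per slot, and
$\epsilon\le p^2$. Hence $-\Delta\bar q_j\lesssim0$, which gives
\[
\Delta J_j\lesssim\lambda_j\tau-S_j,\qquad \Delta X_h\lesssim p\tau/8-S_b.
\]
Since $J_j$ changes by at most one per slot, the induction hypothesis gives $|J_j|\lesssim KN$ at both times
$s$ and $t$. Thus every nearby link $j$ in a block satisfies
\begin{equation}\label{eq:service}
S_j\lesssim\lambda_j\tau+2KN.
\end{equation}
Since also $S_j\le\tau$, we have $S_j\le\frac34\tau+\frac14S_j$, and so
\begin{equation}\label{eq:quarter}
S_j-\tau\lesssim\tfrac12KN-\tfrac14(1-\lambda_j)\tau.
\end{equation}
We now consider three cases.

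(1) Let $\ell$ be a light link, with light neighbor $\ell'$. Let $s\le t$ be the last time with $J_\ell\le0$.
In the slots strictly between $s$ and $t$, link $\ell$ has a longer queue than its partner, so $\ell$ or
$\ell'$ is served. Thus $S_\ell+S_{\ell'}\ge\tau-1$. By (\ref{eq:quarter}), for small $p$,
\[
J_\ell(t)\lesssim p\tau+S_{\ell'}-\tau\lesssim\tfrac12KN-p\tau/8.
\]

(2) Let $b$ be a bridge with neighbors $h,h'$. Let $s\le t$ be the last time with $q_b\le q_h$. Then
$X_h(s)\le J_h(s)$, and in the same way $S_b+S_{h'}\ge\tau-1$. Since $1-\lambda_{h'}\ge p$, (\ref{eq:quarter})
gives
\[
X_h(t)\lesssim KN+p\tau/8+S_{h'}-\tau\lesssim\tfrac32KN-p\tau/8.
\]

(3) Let $h$ be a heavy link. We may assume that $J_h(t)>1$. By (\ref{eq:margin}), $h$ then has a neighboring
bridge $b$, and $X_h(t)\ge J_h(t)-2$. Let $s<t$ be the last time with $J_h\le0$. Then $S_h+S_b\ge\tau-1$, and
therefore
\begin{align*}
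2J_h(t)&\lesssim J_h(t)+X_h(t)\\
&\lesssim X_h(s)-\tfrac78p\tau\lesssim\tfrac74KN-\tfrac78p\tau.
\end{align*}

Let $C_0$ be a constant that is valid in all three conclusions. Choose $K=8C_0$, and then choose $p$ so small
that $C_0Kp\le1/8$. In each case the terms containing $\tau$ have a nonpositive sum, and the remaining error
is at most $KN/8$. This proves (\ref{eq:induct}).

\subsection{Bridges Are Not Too Short}

Let $b$ be a bridge within distance $6$ of block $k$. Let $h,h'$ be its neighbors, and let $\ell,\ell'$ be
their partners. Take $t=0$, and let $s=-\tau$ be the last time with $q_b\ge\min(q_h,q_{h'})$. We may assume
that $\tau\ge1$. Since $K$ is now fixed, we write $A\lesssim B$ for $A\le B+C_1(\Xi+p^2\tau)$, with a
numerical constant $C_1$ independent of $p$.

In each slot $u$ with $s<u<0$, link $h$ is nonempty and precedes $b$. So either $h$ is served, or $\ell$
precedes $h$ and is served. The block is never idle in these slots, which gives $\Delta\bar q_h\lesssim0$. By
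(\ref{eq:induct}), $\Delta q_h\lesssim0$. The same holds for $h'$, so
\begin{equation}\label{eq:min}
\Delta\min(q_h,q_{h'})\lesssim0.
\end{equation}

We next show that $b$ is rarely served. All sums below are over $s<u<0$. If $o_\ell(u)=1$, then $\ell$ or its
light neighbor is served. By (\ref{eq:service}), $\sum o_\ell(u)\lesssim2p\tau$. By (\ref{eq:noise}), the
number of slots with $Z_\ell\ge1$ is therefore $\lesssim4p\tau$, and likewise for $\ell'$. The conditional mean
of $f_b(u)$ is at most
\[
3p\big(\ind\{Z_\ell(u)\ge1\}+\ind\{Z_{\ell'}(u)\ge1\}\big)+9p^2.
\]
Applying (\ref{eq:noise}) once more, we get $\sum f_b(u)\lesssim0$.

Let $Z=(\min(Z_\ell,Z_{\ell'}))^+$. Since $x_h+x_\ell=1$ in these slots,
\[
Z_\ell(u+1)=Z_\ell(u)-2x_\ell(u)+e_\ell(u),
\]
and likewise for $\ell'$. The service terms cannot raise $Z$. If $b$ is served, then $\ell$ and $\ell'$ both
precede their partners and are served, so the service terms lower $Z$ by at least one. The terms
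$e_\ell,e_{\ell'}$ then raise $Z$ by at most $f_b(u)$, as one sees by checking whether none, one or both of
$Z_\ell(u),Z_{\ell'}(u)$ are positive. Hence
\[
S_b\le1+Z(s+1)+\sum f_b(u)\lesssim0,
\]
where $Z(s+1)$ is bounded using (\ref{eq:induct}). It follows that $p\tau/8\lesssim\Delta q_b$. Together with
(\ref{eq:min}) and the choice of $s$, this gives
\[
\min(q_h(0),q_{h'}(0))-q_b(0)\le C_1(\Xi+p^2\tau)-p\tau/8.
\]
We finally require $C_1p\le1/8$, so that the right side is at most $C_1\Xi$. This bound and (\ref{eq:induct})
at time $0$ show that $Y_k\le C\Xi$, which proves the lemma.

\end{document}
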